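# THE SMALLEST MINI-BATCH FOR ELIMINATING THE LAST LAYER OF A DEEP NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Refitting the last layer of a network on each mini-batch removes that layer from the optimization but biases the gradient. We ask how many examples a step needs to descend the full reduced objective in expectation when no classifier is kept between iterations. For the squared loss with $d$ features, the answer on large datasets is exactly $2d+3$, whatever the numbers of classes and parameters. At this batch size, an explicit algorithm converges with no error floor. For smaller batches of size $m$, the best possible floor is $(\Theta(\kappa/m))^m$ once $m$ exceeds the condition number $\kappa$. For the logistic loss, no fixed batch size suffices, even with one feature.

***Index Terms*—** variable elimination, stochastic gradient algorithms, lower bounds.

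## 1. INTRODUCTION

Roulet, Jones and Harchaoui [1] train a feature representation by solving a ridge regression on each mini-batch and differentiating its optimal value. The classifier can then be discarded. The price is a term in their stationarity guarantee that decreases with the batch size but not with the number of iterations.

Is this price due to their particular step, or must every method that discards the classifier pay it? We show that the answer changes at a batch size of $2d+3$. From that size on, a modified step has a mean exactly parallel to the full gradient. Below it, no function of the mini-batch is always a descent direction in expectation.

**Related work.** Eliminating linear parameters is the variable projection method [2]. Its stochastic versions in [3, 4] carry the last layer from one batch to the next. The methods of [1, 5] solve the inner problem afresh and accept a bias. General bias bounds are of order $1/m$ for smooth plug-in estimators [6] and geometric for truncated Neumann series [7]. Randomized multilevel estimators remove the bias using batches of unbounded size [8]. Our floor decays faster than any geometric rate and vanishes at a bounded batch size, which we show to be optimal.

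The closest technique is the determinantal averaging of Dereziński and Mahoney [9], who weight subsampled Newton steps by determinants to correct their bias; see also [10]. We borrow this idea, the classical formula for the expected determinant of a sample covariance [11], and double sampling [12]. Our lower bounds start from Halmos's observation that the mean of a statistic is a polynomial in the distribution [13], and use sign-change and parity arguments in the manner of Minsky and Papert [14]. To our knowledge, the threshold, the optimal floor and the obstruction for the logistic loss are new.

**Problem.** Consider inputs $x_1,\dots,x_n$, one-hot labels $y_i\in\mathbb R^k$ with $k\ge2$, and features $z_i=\phi(x_i,\theta)\in\mathbb R^d$ with Jacobians $J_i=\nabla_\theta\phi(x_i,\theta)\in\mathbb R^{p\times d}$. The reduced objective is
$$f(\theta)=\min_{W,b}\ \frac1{2n}\sum_{i=1}^n\|W^\top z_i+b-y_i\|^2+\frac\lambda2\|W\|_F^2,\qquad\lambda>0 .$$
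As in the main experiments of [1], $\theta$ is not penalized. We assume $\|z_i\|\le r$ and $\|J_i\|\le\ell$, with $\kappa:=r^2/\lambda\ge1$.

Call $(z_i,y_i,J_i)$ a *record*. A *rule* receives the unordered records of a uniformly random subset $S$ of size $m\le n$ and returns an integrable vector $G\in\mathbb R^p$, used in the step $\theta\leftarrow\theta-\tau G$. It may be randomized and may depend on $\theta$, $n$, the problem constants and the iteration number. Examples are the least-squares step of [1] and its clipped, jackknifed or Gauss–Newton variants.

The *optimal floor* $\varepsilon(m)$ is the infimum of the $\varepsilon\ge0$ for which some rule satisfies, on every dataset of $n$ such records,
$$\|\nabla f\|>\varepsilon\,\ell/\sqrt\lambda\quad\Longrightarrow\quad\langle\mathbb E G,\nabla f\rangle>0 .\tag{1}$$
The unit $\ell/\sqrt\lambda$ is the scale of the largest gradients: Cauchy–Schwarz gives $\|\nabla f\|\le\ell f/\sqrt\lambda$, and $f\le1/2$. In particular $\varepsilon(m)\le1/2$. Throughout, $c$ and $C$ denote positive universal constants.

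## 2. THE SQUARED LOSS

**Gradient decomposition.** For $B\subseteq[n]$ of size $s$, let $Z_B$ and $Y_B$ hold its centered features and labels as rows, and set
$$K_B=\frac{Z_BZ_B^\top}{\lambda s},\qquad D_B=\det(\mathrm I+K_B).$$
We omit the subscript when $B=[n]$. The ridge residuals are $R=(\mathrm I+K)^{-1}Y$, and the optimal weights are $W=Z^\top R/(\lambda n)$. Since the residuals sum to zero,
$$\nabla f=\mathcal B(R/n,R/n),\qquad\mathcal B(U,V):=-\frac1\lambda\sum_{i,l=1}^nJ_iz_l\,\langle U_l,V_i\rangle,\tag{2}$$
where $U_l$ and $V_i$ are rows.

Multiplying $R$ by $D$ replaces the inverse by an adjugate. We expand the latter as
$$\frac1s\operatorname{adj}(\mathrm I+xK_B)\,Y_B=\sum_{j\ge0}x^jU_B^j,$$
and pad each $U_B^j$ with zero rows outside $B$.

**Gradient estimation.** Subsampling shrinks each coefficient by a known factor (Lemma A.1):
$$\mathbb EU_B^j=\rho_{s,j+2}\,U^j,\qquad\rho_{s,l}:=\prod_{i=0}^{l-1}\frac{1-i/s}{1-i/n}.$$
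Algorithm 1 undoes these factors. It needs $d+1$ examples for the first argument of $\mathcal B$ and $d+2$ for the second, and it satisfies $\mathbb EG=D^2\nabla f$.

> **Algorithm 1** Determinantal elimination step
>
> 1. **Inputs:** parameters $\theta$, step size $\tau$.
> 2. Draw independent uniform subsets $A,B$ with $|A|=d+1$ and $|B|=d+2$.
> 3. For $X\in\{A,B\}$, compute $\widehat U_X=\sum_{j=0}^{|X|-2}U_X^j/\rho_{|X|,j+2}$.
> 4. Compute $G=\mathcal B(\widehat U_A,\widehat U_B)$.
> 5. **Output:** $\theta-\tau G$.

Independent subsets of total size at most $m$ can be simulated from $S$: draw them in an auxiliary copy of $[n]$ and map their union into $S$ by a uniformly random injection. Algorithm 1 is therefore a rule with $m=2d+3$. We also use two variants.

The *normalized rule* draws three independent subsets $A,B,A'$ of size $s\ge\max\{d+2,144\kappa^2\}$, so that $m=3s$. It returns $\mathcal B(\widehat U_A,\widehat U_B)/D_{A'}^2$.

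The *truncated rule*, defined for $m\ge12\kappa$, returns
$$G=\sum_{i+j\le m-4}\frac{\mathcal B(U^i_{A_{ij}},U^j_{B_{ij}})}{\rho_{i+2,i+2}\,\rho_{j+2,j+2}}.$$
Here each pair $A_{ij},B_{ij}$ consists of independent subsets of sizes $i+2$ and $j+2$, and all pairs are simulated from the same $S$.

**Optimal floor.** Our main result shows that these constructions are optimal.

**Theorem 2.1.** *For the squared loss, the following hold.*

*(i) If $m\ge2d+3$, then $\varepsilon(m)=0$.*

*(ii) For all $d$ and $n$, $\varepsilon(m)\le(12\kappa/m)^m$.*

*(iii) If $m\le2d+2$, then*
$$\varepsilon(m)\ge\big(c\min\{1,\kappa/m\}\big)^m$$
*for all sufficiently large $n$, and already for some $n\le Cm^4$.*

*(iv) If $m<d$, $\kappa\ge100m^3$ and $8m$ divides $n$, then $\varepsilon(m)\ge1/144$.*

Parts (i) and (iii) locate the threshold. Parts (ii) and (iii) match up to the constant in the base when $\kappa\le m\le2d+2$. Part (iv) shows that, for weak ridge penalties, every rule can fail on gradients of the largest possible order.

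This failure can persist along a whole trajectory. Take $p=1$ and records that violate (1) at $\theta=0$, and let $\phi(x_i,\theta)=z_i+J_i^\top\delta\tanh(\theta/\delta)$. For small $\delta$, the objective is strictly monotone. If $\mathbb EG$ is locally Lipschitz in $\theta$, the flow $\dot\theta=-\mathbb EG$ cannot reverse direction, so from $0$ it never lowers $f$.

**Convergence analysis.** Suppose that the bounds $r,\ell$ hold for all $\theta$ and that a fresh batch is drawn at each step.

**Theorem 2.2.** *If $f$ is $L$-smooth, then for every $\tau>0$,*
$$\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2(f(\theta_0)-\inf f)}{\tau T}+\tau LM^2+\beta^2,$$
*with the following constants.*

| Rule | $\beta$ | $M$ |
|---|---|---|
| Algorithm 1 | $0$ | $e^{4+6\kappa}\,\ell r/\lambda$ |
| Normalized | $0$ | $32\,\ell r/\lambda$ |
| Truncated | $(12\kappa/m)^m\,\ell/\sqrt\lambda$ | $e^{4+6\kappa}\,\ell r/\lambda$ |

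With $\tau\propto T^{-1/2}$, the first two rules converge at rate $O(T^{-1/2})$ with a fixed batch size. The additive term of [1, Theorem 2.1] is thus removed. The normalized rule removes it with polynomial constants and $m=O(d+\kappa^2)$.

**Computational complexity.** In an eigenbasis of $K_B$, each coefficient of the adjugate is diagonal, and its entries are elementary symmetric polynomials of the eigenvalues. Algorithm 1 and the normalized rule therefore cost one forward pass, one backward pass on $B$, and $O(md^2+mdk)$ further operations.

## 3. BEYOND THE SQUARED LOSS

For other losses, the algorithm of [1] keeps the previous classifier as the center of a quadratic model. We show that some stored information is necessary for (1) to hold with $\varepsilon=0$. For labels $u_i\in\{-1,1\}$, define $\varepsilon(m)$ as before with
$$f(\theta)=\min_{w,b}\ \frac1n\sum_{i=1}^n\varphi\big(u_i(w^\top z_i+b)\big)+\frac\lambda2\|w\|^2 .$$

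**Theorem 3.1.** *Let $\varphi:\mathbb R\to[0,\infty)$ be real analytic and not a polynomial, with $\varphi''>0$ and $\varphi'(0)<0$. Then $\liminf_{n\to\infty}\varepsilon(m)>0$ for every $m\ge1$ and $d\ge1$.*

This covers the logistic and exponential losses. It also covers the multinomial logistic loss. Indeed, if the negative label is spread evenly over $k-1$ classes, symmetry reduces that problem to the binary one, with a shifted offset and penalty $\lambda(k-1)/k$.

## 4. CONCLUSION

A least-squares last layer can be eliminated exactly from $2d+3$ examples per step, and in general from no fewer. A logistic last layer cannot be eliminated from any fixed number. The lower bounds concern descent in expectation and do not apply to methods with memory. We have not determined the size of the floor for $\kappa^{1/3}\ll m\ll\kappa$, nor treated polynomial losses of higher degree. The new rules have not been tested numerically.

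## A. PROOFS

Write $|U|=\sum_i\|U_i\|$, so that $\|\mathcal B(U,V)\|\le(\ell r/\lambda)|U||V|$. Let $\mathsf e_j(K)$ be the $j$-th elementary symmetric polynomial of the eigenvalues of $K$.

**Lemma A.1.** *Let $B$ be a uniform subset of size $s$.*

*(a) $|U_B^j|\le\mathsf e_j(K_B)\le\kappa^j/j!$. Moreover, $U_B^j=0$ for $j>d$, and $\mathcal B(U_B^d,\cdot)=0$.*

*(b) $\mathbb EU_B^j=\rho_{s,j+2}U^j$ if $j+2\le s$, and $\mathbb E\,\mathsf e_j(K_B)=\rho_{s,j+1}\mathsf e_j(K)$ if $j+1\le s$.*

*(c) $e^{-l^2/s}\le\rho_{s,l}\le1$ for $l\le s$.*

*Proof.* (a) Diagonalize $K_B$. The coefficient of $x^j$ in $\operatorname{adj}(\mathrm I+xK_B)$ is then diagonal, and its $i$-th entry is $\mathsf e_j$ of the eigenvalues other than the $i$-th. The two bounds follow from $\|Y_B\|_F\le\sqrt s$ and $\operatorname{tr}K_B\le\kappa$.

Since $K_B$ has rank at most $d$, this coefficient vanishes for $j>d$. For $j=d$ it vanishes on the range of $K_B$, so $Z_B^\top U_B^d=0$. Also, $K_B\mathbf1=0$ and $\mathbf1^\top Y_B=0$ give $\mathbf1^\top U_B^j=0$ for all $j$. Hence $\sum_lz_l(U_B^d)_l^\top=0$, and $\mathcal B(U_B^d,\cdot)=0$.

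(b) Let $v_i,v_i'\in\mathbb R^{l-1}$ be vectors attached to the examples. By the Schur complement and Cauchy–Binet formulas,
$$\det\operatorname{Cov}_B(v,v')=s^{-l}\sum_{I\subseteq B,\ |I|=l}\det\big[(1,v_i)\big]_{i\in I}\det\big[(1,v_i')\big]_{i\in I}.$$
Each $I$ lies in $B$ with probability $\binom sl/\binom nl$. Therefore
$$\mathbb E\det\operatorname{Cov}_B(v,v')=\rho_{s,l}\det\operatorname{Cov}_{[n]}(v,v').\tag{3}$$
Now $\mathsf e_j(K_B)$ is the sum of the principal minors of order $j$ of $\operatorname{Cov}_B(z,z)/\lambda$, which gives the second identity.

For the first, fix $g\in\mathbb R^n$ and one label coordinate $y$. By the Woodbury and Schur formulas, the corresponding coordinate of $\sum_jx^jg^\top U_B^j$ is
$$\det\begin{pmatrix}\mathrm I+\frac x\lambda\operatorname{Cov}_B(z,z)&\frac x\lambda\operatorname{Cov}_B(z,y)\\ \operatorname{Cov}_B(g,z)&\operatorname{Cov}_B(g,y)\end{pmatrix}=\sum_{H\subseteq[d]}\Big(\frac x\lambda\Big)^{|H|}\det\operatorname{Cov}_B\big((z_H,g),(z_H,y)\big),$$
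where $z_H$ keeps the coordinates in $H$. Apply (3) with $l=j+2$ to the terms with $|H|=j$.

(c) Each factor of $\rho_{s,l}$ is at most one, and $-\log\rho_{s,l}\le-s\int_0^{l/s}\log(1-t)\,dt\le l^2/s$. □

**Lemma A.2.** *Each of the three rules satisfies $\|\mathbb EG-\alpha\nabla f\|\le\beta$ for some scalar $\alpha\ge1$, and $\mathbb E\|G\|^2\le M^2$, with the constants of Theorem 2.2.*

*Proof.* *Algorithm 1.* Lemma A.1 gives $\mathbb E\widehat U_B=DR/n$ and $\mathbb E\widehat U_A=DR/n-U^d$. The term $U^d$ does not contribute to $\mathcal B$. By independence and (2), $\mathbb EG=D^2\nabla f$, and $D\ge1$. The bound on $G$ follows from
$$|\widehat U_X|\le\sum_je^{j+2}\kappa^j/j!\le e^{2+3\kappa}.$$

*Truncated rule.* The same bound on $G$ holds by summing term by term. The mean of $G$ is $\sum_{i+j\le m-4}\mathcal B(U^i,U^j)$, so
$$\|\mathbb EG-D^2\nabla f\|\le\frac{\ell r}\lambda\sum_{l\ge m-3}\frac{(2\kappa)^l}{l!}\le\frac\ell{\sqrt\lambda}\,\frac{2\sqrt\kappa\,(2\kappa)^{m-3}}{(m-3)!}\le\frac\ell{\sqrt\lambda}\,m^3\Big(\frac{2e\kappa}m\Big)^m.$$
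Since $m\ge12$, we have $m^3\le2.2^m$, and $4.4e<12$.

*Normalized rule.* Here $\mathbb EG=\alpha\nabla f$ with $\alpha=D^2\,\mathbb ED_{A'}^{-2}$. Lemma A.1 gives $\mathbb ED_{A'}\le D$, so $\alpha\ge1$ by Jensen's inequality. Splitting the sum defining $\widehat U_B$ at $j+2=\sqrt s$ and using $\sqrt s\ge12\kappa$,
$$|\widehat U_B|\le eD_B+\sum_{j+2>\sqrt s}e^{j+2}\frac{\kappa^j}{j!}\le eD_B+e^{4+e^2\kappa-\sqrt s}\le4D_B .$$

Adding one example to a set increases its centered scatter matrix by a positive semidefinite matrix of rank at most one and norm at most $4r^2$. Exchanging one element of $B$ therefore changes $\log D_B$ by at most $4\kappa/s$. The martingale that reveals $B$ one element at a time has increments with the same bound. The Azuma–Hoeffding estimate gives, for all real $t$,
$$\mathbb ED_B^t\le\exp\big(t\,\mathbb E\log D_B+8t^2\kappa^2/s\big).$$
Taking $t=2,2,-4$ for $A,B,A'$ yields $\mathbb E\|G\|^2\le256\,e^{4/3}(\ell r/\lambda)^2\le M^2$. □

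*Proof of Theorem 2.1(i), (ii) and Theorem 2.2.* Lemma A.2 implies
$$\langle\mathbb EG,\nabla f\rangle\ge\tfrac12\big(\|\nabla f\|^2-\beta^2\big).$$
This proves (i), and (ii) for $m\ge12\kappa$. For smaller $m$, (ii) follows from $\varepsilon(m)\le1/2$. By smoothness,
$$\mathbb Ef(\theta_{t+1})\le\mathbb Ef(\theta_t)-\tfrac\tau2\big(\mathbb E\|\nabla f(\theta_t)\|^2-\beta^2\big)+\tfrac12L\tau^2M^2 .$$
Summing over $t<T$ proves Theorem 2.2. □

In the lower bounds, only the first parameter affects the features. We write $g=\partial\phi/\partial\theta_1$ and $f'=\partial f/\partial\theta_1$. For finitely supported distributions $P_+,P_-$ on records, let
$$P_t=\tfrac{1+t}2P_++\tfrac{1-t}2P_-,\qquad t\in[-1,1],$$
and let $f'_t$ be the derivative when the records have frequencies $P_t$.

**Lemma A.3.** *Suppose that $f'_t$ alternates in sign at $t_1<\dots<t_{m+2}$, with $|f'_{t_i}|>\delta\ell/\sqrt\lambda$, and that $f'$ is continuous in the frequencies near each $P_{t_i}$. Then $\varepsilon(m)\ge\delta$ for all large $n$. The same holds for $n=qN$ if $P_\pm$ are the frequencies of two blocks of $N$ records and every $t_i$ lies in $\{2j/q-1:0\le j\le q\}$.*

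*Proof.* If each record $a$ occurs $N_a$ times in the dataset, the batch has counts $(m_a)$ with probability $\prod_a\binom{N_a}{m_a}/\binom nm$. Hence $\mathbb EG_1$ is a polynomial of degree at most $m$ in $(N_a)$.

For a dataset made of $j$ copies of the block for $P_+$ and $q-j$ copies of the block for $P_-$, this is a polynomial of degree at most $m$ in $j$. It cannot alternate strictly in sign at $m+2$ points, which proves the second claim.

For the first claim, take $q=N=\lfloor\sqrt n\rfloor$, choose blocks whose frequencies tend to $P_\pm$, and add $n-qN$ fixed records. By continuity, the alternation persists for large $n$, and the same argument applies. □

For the squared loss, rescaling lets us take $\lambda=\ell=1$ and $r^2=\kappa$. We use two classes, coded by $u=\pm1$. If $(w,b)$ is the ridge fit of $u$ on $z$, then
$$f'=\tfrac12\,\mathbb E\big[(w^\top z+b-u)\,w^\top g\big].\tag{4}$$
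Below, $\sigma$ and $u$ range over $\pm1$, and $e_j$ are the coordinate vectors.

*Proof of Theorem 2.1(iii).* By setting unused features to zero, we may assume that $d$ is the least positive integer with $2d+2\ge m$. Then $2d-1\le m$. We build a family of datasets on which $f'_t$ changes sign $2d+3$ times.

*Step 1: features and labels.* Let $a=\sqrt{\min\{\kappa,d\}}$. Give the pairs $(z,u)$ the weights
$$(\sigma e_d,u):\ \frac18\Big(1+\frac{(\sigma+u)t}4+\frac{\sigma u}{64}\Big),\qquad(\sigma ae_j,u):\ \frac1{16d}\Big(1+\frac{jt}{2d}+\frac{\sigma u}2\Big)\quad(1\le j<d).$$
Split the remaining mass, which is at least $1/8$, equally between $(0,1)$ and $(0,-1)$. All weights are affine in $t$ and at least $1/(32d^2)$. At $t=\pm1$ they are multiples of $1/(512d^2)$.

The feature covariance is diagonal, and $\mathbb Ez_d=\mathbb Eu=t/8$. With $Q=96-t^2$, the ridge fit is
$$w_d=\frac{1-2t^2}{2Q}=1-\frac{191}{2Q},\qquad b=\frac{191\,t}{16\,Q},\qquad w_j=\frac\omega{1+j\eta t}\quad(j<d),$$
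where
$$\omega=\frac a{2(4d+a^2)}\ge\frac1{10d},\qquad d\eta=\frac{a^2}{2(4d+a^2)}\in\Big[\frac{a^2}{10d},\frac1{10}\Big].$$
In particular, $1,b,w_d$ span the functions $A/Q$ with $A$ a polynomial of degree at most two.

*Step 2: Jacobians.* Say that a function $F(t)$ has *cost* at most $\Lambda$ if it is a linear combination of the functions
$$v\,w_j\quad\text{and}\quad t\,v\,w_j,\qquad v\in\{1,b,w_1,\dots,w_d\},\quad1\le j\le d,$$
with coefficients of $\ell_1$ norm at most $\Lambda$.

Index the pairs of Step 1 by $\alpha$, with weights $\pi_\alpha(t)$ and residuals $\delta_\alpha=w^\top z_\alpha+b-u_\alpha$. Each $v$ is a combination of two residuals with coefficients of modulus at most $1/2$: use the pairs $(0,\pm1)$ for $1$ and $b$, and two opposite features with the same label for $w_j$. Hence
$$F=\sum_\alpha\delta_\alpha\,w^\top h_\alpha(t),$$
where each $h_\alpha$ is affine in $t$ and $\|h_\alpha(\pm1)\|\le\Lambda$.

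In $P_\pm$, attach to the pair $\alpha$ the Jacobian $g=h_\alpha(\pm1)/(32d^2\Lambda\,\pi_\alpha(\pm1))$. Then $\|g\|\le1$, and (4) gives
$$f'_t=\frac{F(t)}{64d^2\Lambda}.\tag{5}$$

*Step 3: an oscillating function.* With $T_{2d+1}$ the Chebyshev polynomial, take
$$F(t)=\frac{w_d(t)\,T_{2d+1}(2t)}{Q(t)\prod_{j<d}(1+j\eta t)^2}.$$
Let $q=8(2d+1)^2$. Round the $2d+2$ extremal points of $T_{2d+1}(2t)$ in $[-1/2,1/2]$ to the grid $\{2j/q-1\}$. Since $|T_{2d+1}'|\le(2d+1)^2$ on $[-1,1]$, the values at the rounded points still alternate and have modulus at least $1/2$.

The factor $w_d$ is positive on $[-1/2,1/2]$ and negative at $\pm1$. Adding the points $\pm1$ therefore gives $2d+4\ge m+2$ grid points at which $F$ alternates in sign and $|F|\ge c^d$.

*Step 4: its cost.* We claim that $F$ has cost at most $C^d(d\eta)^{-(2d-1)}$. By Step 1, any function $w_dA_1/Q$ with $\deg A_1\le3$ has cost at most $C$ times the largest coefficient of $A_1$ in modulus. This settles $d=1$.

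For $d\ge2$, partial fractions give
$$F=\sum_{j<d}\Big(\frac{\gamma_j}{1+j\eta t}+\frac{\gamma_j'}{(1+j\eta t)^2}\Big)+\frac{A(t)}{Q^2},\qquad\deg A\le5.\tag{6}$$
On the complex disk $|1+j\eta t|\le1/(2d)$ we have
$$10\le|t|\le\frac2{j\eta},\qquad|Q|\ge\frac{|t|^2}{25},\qquad|1+i\eta t|\ge\frac{|i-j|}{2j}\quad(i<d,\ i\ne j).$$
So the disk contains no other pole, and $|w_d|\le C$ on it. Cauchy's estimate on its boundary gives
$$|\gamma_j|+|\gamma_j'|\le\frac{C^d(j\eta)^{-(2d-1)}j^{2d-4}}{\big((j-1)!\,(d-1-j)!\big)^2}\le C^d(d\eta)^{-(2d-1)},$$
where we used $(j-1)!\,(d-1-j)!\ge(d-2)!/2^{d-2}$ and enlarged $C$. Since $|F|\le C^d$ on $[-1,1]$, equation (6) gives a bound of the same form for $A$ on $[-1,1]$, and hence for its six coefficients.

The terms of the sum in (6) are multiples of $w_j/\omega$ and $w_j^2/\omega^2$, which have cost at most $100d^2$. For the last term, $1-2t^2$ and $Q$ are fixed coprime quadratics, so
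$$\frac A{Q^2}=\frac{w_dA_1}Q+\frac{A_2}Q,\qquad\deg A_1\le3,\quad\deg A_2\le1,$$
with coefficients bounded by $C$ times those of $A$. The first summand was treated above. The second is a combination of $1,b,w_d$, which we multiply by $1=(1+\eta t)w_1/\omega$ to bring it to the required form. This proves the claim.

By (5), at the points of Step 3,
$$|f'_t|\ge c^d(a^2/d)^{2d-1}\ge\big(c\min\{1,\kappa/m\}\big)^m .$$
Lemma A.3 concludes, both for all large $n$ and for $n=512d^2q\le Cm^4$. □

*Proof of Theorem 2.1(iv).* Let $\tilde e_j=\sqrt m\,e_j$ for $j\le m$ and $\tilde e_{m+1}=e_{m+1}$. For each $\xi\in\{\pm1\}^{m+1}$, form the following dataset.

| Group | $(z,u)$ | $g$ | Frequency of each record |
|---|---|---|---|
| $0$ | $(0,u)$ | $-u\,e_{m+1}$ | $1/8$ |
| $1$ | $(\sigma\tilde e_1,\sigma\xi_1)$ | $0$ | $1/8$ |
| $j=2,\dots,m+1$ | $\big(\sigma\sqrt{50}\,m(\tilde e_j-\xi_j\tilde e_{j-1}),u\big)$ | $0$ | $1/(8m)$ |

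Here $\|z\|^2\le100m^3\le\kappa$ and $b=0$. The numbers $v_j=w^\top\tilde e_j$ minimize
$$\frac14(v_1-\xi_1)^2+25m\sum_{j=2}^{m+1}(v_j-\xi_jv_{j-1})^2+\frac1m\sum_{j=1}^mv_j^2+v_{m+1}^2,$$
and (4) gives $f'=v_{m+1}/8$.

Suppose first that every $\xi_j$ equals $1$. The minimum is at most $1/4$, so $|v_j-v_{m+1}|\le1/10$ for all $j$ by Cauchy–Schwarz. Stationarity in the direction $(1,\dots,1)$ reads
$$\frac14(v_1-1)+\frac1m\sum_{j\le m}v_j+v_{m+1}=0 .$$
Together these give $v_{m+1}\ge1/18$. For general $\xi$, the substitution $v_j\mapsto\xi_1\cdots\xi_jv_j$ shows that $f'\prod_j\xi_j\ge1/144$.

Every batch misses one of the groups $1,\dots,m+1$. Thus $\mathbb EG_1$ is a sum of functions of $\xi$, each of which ignores some coordinate, and so $\sum_\xi\mathbb EG_1\prod_j\xi_j=0$. It follows that $f'\,\mathbb EG_1\le0$ for some $\xi$. □

*Proof of Theorem 3.1.* We use a single feature. Let $N=m+2$ and $0<a_1<\dots<a_N\le r$. Let $P_+$ be uniform on the records $(\sigma a_i,\sigma,\sigma g_i)$, with the $g_i$ to be chosen, and let $P_-$ be uniform on the records $(\sigma a_i,-\sigma,0)$.

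Both labels occur, so the inner problem is coercive and strictly convex, and its solution is continuous in the frequencies. Under $P_t$, symmetry gives $b=0$. Since $\varphi'(0)<0$, we have $w(0)=0$ and $w(t)>0$ for $t>0$. By the envelope theorem,
$$f'_t=\frac{1+t}{2N}\,w(t)\sum_{i=1}^Ng_i\,\varphi'\big(a_iw(t)\big).$$

The functions $t\mapsto\varphi'(a_iw(t))$ are linearly independent on $(0,1]$. Indeed, a linear relation with coefficients $\gamma_i$ would hold for all $w\in(0,w(1)]$, and hence identically in $w$ by analyticity. As $\varphi'$ has infinitely many nonzero Taylor coefficients at $0$, we would have $\sum_i\gamma_ia_i^l=0$ for infinitely many $l$. Letting $l\to\infty$ forces $\gamma_N=\dots=\gamma_1=0$.

There are therefore points $t_1<\dots<t_N$ in $(0,1]$ at which the matrix $\big(\varphi'(a_iw(t_j))\big)_{i,j}$ is invertible. Choose the $g_i$ so that $f'_{t_j}$ has sign $(-1)^j$, and rescale them so that $|g_i|\le\ell$. Lemma A.3 completes the proof. □
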